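# The Largest Uncertainty Set of Support Vector Machines and Its Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Caramanis and Mannor explain the generalization of regularized support vector machines (SVMs) by robustness: the regularizer protects against a set of disturbances, and the test sample is a disturbed copy of the training sample. We ask how many samples this explanation needs when the uncertainty set is chosen as well as possible. We identify the largest uncertainty set of an SVM with regularization coefficient $\varepsilon$. For every norm, we then determine the sample size at which this set captures the test sample, up to universal constants in the exponent and in $\varepsilon$. In infinite dimensions this sample size is finite for all $\varepsilon$ exactly when the space has nontrivial type, and it then equals $\exp(\varepsilon^{-q+o(1)})$, where $q$ is the cotype index. Robustness therefore yields dimension-free generalization for every bounded kernel, smooth or not. It also needs exponentially many samples to prove a bound that holds with polynomially many.

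## 1. Introduction

The support vector machine (Cortes and Vapnik, 1995) minimizes the empirical hinge loss plus a norm penalty. The usual account of its success is that the penalty limits the complexity of the classifier. For data in the unit ball of a Hilbert space, margin bounds (Bartlett and Mendelson, 2002; Koltchinskii and Panchenko, 2002) show that $O(\varepsilon^{-2})$ samples suffice for

$$\text{test error}\ \le\ \varepsilon+\varepsilon\cdot(\text{norm of the classifier})+\text{average training hinge loss}$$

to hold for all classifiers at once.

Xu, Caramanis and Mannor (2009) reach such a bound by another route. They prove that the penalty is the worst-case increase of the hinge loss under disturbances of bounded total norm. They then pair test points with nearby training points, so that most of the test sample is one of those disturbed samples. Their pairing uses a grid in the input space. It requires a smooth kernel and a sample size exponential in the dimension.

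Neither the grid nor the uncertainty set is forced by the idea. We ask what the best uncertainty set and the best pairing achieve. Our results are as follows.

- The SVM has a largest uncertainty set, which we describe exactly. In a Hilbert space, with $m$ samples, it admits disturbances whose total norm is $\sqrt m$ times the original budget.
- For any bounded domain, the sample size $m(\varepsilon)$ at which this set captures the test sample is a packing number, up to polynomial factors and a constant change of scale.
- For the unit ball of any norm, up to universal constants in the value and in $\varepsilon$,
$$\log m(\varepsilon)\ \approx\ \sum_{k\ge1}\log_+(\alpha_k/\varepsilon),$$
where $1/\alpha_k$ is the least distortion of $\ell_1^k$ in the space of classifiers. This gives the type and cotype theorem stated in the abstract. In dimension at least $\varepsilon^{-2}$, every norm requires $\exp(\Omega(\varepsilon^{-2}))$ samples.
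- For every kernel bounded by one, $\exp(O(\varepsilon^{-2}))$ samples suffice. For the Gaussian kernel on the unit ball of $\mathbb R^n$, the order of $\log m(\varepsilon)$ is $n\log(1+1/(n\varepsilon^2))$.

#### Robustness and Sample Size

Later versions of the robustness argument retain a partition of the sample space (Xu and Mannor, 2012; Kawaguchi et al., 2022), or use a Wasserstein ball (Shafieezadeh-Abadeh et al., 2019). It is well known that such a ball reaches the true distribution slowly in high dimension. That fact concerns one particular set, and it leaves open whether a larger set of disturbances could do better.

Fast rates are known if one does not require the ball to contain the true distribution (Gao, 2023). They are also known for max-sliced balls of distributions, where each classifier has its own coupling (Montiel Olea et al., 2022; Boedihardjo, 2024). Our lower bounds do not apply to those methods. They apply to every set of disturbances that either does not depend on the training inputs or allows the adversary to leave points undisturbed. Operator-norm uncertainty sets, which are close to our largest set, appear for regression in Bertsimas and Copenhaver (2018).

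The closest quantitative result concerns the subspace robust Wasserstein distance of Paty and Cuturi (2019), which asks for one coupling that is short in every direction of a Hilbert space. Vasan (2025) places its worst-case empirical rate between $(\log m)^{-1/2}$ and $(\log\log m/\log m)^{1/2}$. This anticipates our Hilbert-space order, up to the iterated logarithm, for a quadratic cost. Related Euclidean partitions are constructed by Boedihardjo et al. (2024) and Jain et al. (2023). These results rest on covariance operators. We know of no corresponding result for general norms.

Our proofs borrow two further ideas. Passing from packings of the dual class to one matching that is good for all functions goes back to Chazelle and Welzl (1989), for set systems. Estimating packings by shattering follows Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006); see Mendelson and Schechtman (2004) for shattering by linear functionals.

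**Structure of the Paper:** Section 2 identifies the largest uncertainty set. Section 3 reduces its sample complexity to a packing number, and Section 4 evaluates it for every norm. Section 5 treats kernels, and Section 6 concludes. Appendix A proves the packing estimates.

**Notation:** Inputs lie in a nonzero real Banach space $(X,\|\cdot\|)$, assumed separable in Sections 3 and 4. Weight vectors lie in its dual $(X^*,\|\cdot\|_*)$. The closed unit balls are $B$ and $B^*$. We write $[m]=\{1,\dots,m\}$, $[a]_+=\max(a,0)$ and $\log_+a=\log\max(a,1)$. The letter $C$ denotes a universal constant that may change between statements, and $\asymp$ denotes equality up to constant factors.

## 2. The Largest Uncertainty Set

Fix labels $y_1,\dots,y_m\in\{\pm1\}$. For $\vec x\in X^m$, let

$$L(w,b;\vec x)=\sum_{i=1}^m\big[1-y_i(\langle w,x_i\rangle+b)\big]_+ .$$

Xu et al. (2009) show that, on non-separable data, the worst case of $L(w,b;\vec x-\vec\delta)$ over $\mathcal N_c^+=\{\vec\delta:\sum_i\|\delta_i\|\le c\}$ is $L(w,b;\vec x)+c\|w\|_*$. A generalization argument needs only one half of this identity.

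**Definition 1.** A set $\mathcal N\subseteq X^m$ is *$c$-admissible at $\vec x$* if

$$\sup_{\vec\delta\in\mathcal N}L(w,b;\vec x-\vec\delta)\le L(w,b;\vec x)+c\|w\|_*\qquad\text{for all }(w,b).\tag{1}$$

It is *$c$-admissible* if this holds at every $\vec x$. It is *hereditary* if it is closed under replacing any of the $\delta_i$ by zero.

Define

$$\mathcal N_c^{\max}=\Big\{\vec\delta:\ \Big\|\sum_{i\in I}y_i\delta_i\Big\|\le c\ \text{ for every } I\subseteq[m]\Big\}.$$

**Theorem 2.** *The set $\mathcal N_c^{\max}$ is hereditary and $c$-admissible, and it gives equality in (1) on non-separable data. It contains every $c$-admissible set. It also contains every hereditary set that is $c$-admissible at even one $\vec x$.*

**Proof.** Heredity is clear. Exchanging the maximum over $I$ with the supremum over $w$ shows that $\vec\delta\in\mathcal N_c^{\max}$ if and only if

$$\sum_i\big[y_i\langle w,\delta_i\rangle\big]_+\le c\|w\|_*\qquad\text{for all }w.\tag{2}$$

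Step 1: Put $a_i=1-y_i(\langle w,x_i\rangle+b)$. The disturbed loss of point $i$ is
$$[a_i+y_i\langle w,\delta_i\rangle]_+\le[a_i]_++[y_i\langle w,\delta_i\rangle]_+,$$
so (2) implies (1). On non-separable data some $a_i$ is nonnegative. Disturbing only that point, by vectors of norm at most $c$, gives equality.

Step 2: Let $\vec\delta$ belong to a $c$-admissible set. Apply (1) at $\vec x=0$ to the classifier $(sw,0)$, divide by $s$, and let $s\to\infty$. The limit is (2).

Step 3: Let $\vec\delta$ belong to a hereditary set that is $c$-admissible at $\vec x$. Replace $\delta_i$ by zero for $i\notin I$, and apply (1) to $(sw,0)$. For small $s>0$ all hinge terms are positive, so (1) becomes $\sum_{i\in I}y_i\langle w,\delta_i\rangle\le c\|w\|_*$. Both $w$ and $I$ are arbitrary. ∎

Up to a factor of two, the largest set is a ball of the weak $\ell_1$ norm
$$\|\vec\delta\|_{\rm w}=\sup_{w\in B^*}\sum_i|\langle w,\delta_i\rangle|.$$
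Indeed, (2) applied to $\pm w$ gives

$$\{\|\vec\delta\|_{\rm w}\le c\}\ \subseteq\ \mathcal N_c^{\max}\ \subseteq\ \{\|\vec\delta\|_{\rm w}\le2c\}.\tag{3}$$

Orthonormal disturbances have total norm $m$ and weak norm $\sqrt m$. An SVM thus tolerates much larger disturbances than $\mathcal N_c^+$ suggests, provided they point in many directions.

## 3. Test Samples as Perturbed Copies

Fix a nonempty domain $\mathcal X\subseteq B$. Let $S=(x_i,y_i)_{i\le m}$ and $S'=(x'_i,y'_i)_{i\le m}$ be independent i.i.d. samples from a distribution $\mathbb P$ on $\mathcal X\times\{\pm1\}$.

**Definition 3.** The sample $S'$ is an *$(\varepsilon,\gamma)$-copy* of $S$ if there are $\vec\delta\in\mathcal N_{\varepsilon m}^{\max}$, a set $I\subseteq[m]$ with $|I|\ge(1-\gamma)m$, and an injection $\pi:I\to[m]$ such that
$$(x_i-\delta_i,y_i)=(x'_{\pi(i)},y'_{\pi(i)})\qquad(i\in I).$$
Let $m_{\mathcal X}(\varepsilon)$ be the least $m$ such that, for every $\mathbb P$, the sample $S'$ is an $(\varepsilon,\varepsilon)$-copy of $S$ with probability at least $1/2$. It is infinite if no such $m$ exists.

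By heredity we may take $\delta_i=0$ outside $I$, so being a copy is a Borel event. On that event, (1) gives for all $(w,b)$

$$\text{error rate of }(w,b)\text{ on }S'\ \le\ \gamma+\varepsilon\|w\|_*+\tfrac1mL(w,b;\vec x).\tag{4}$$

This is the deduction made by Xu et al. By Theorem 2, Definition 3 covers every admissible set with which it could be made.

For a finitely supported probability measure $\nu$ on $B^*$, put
$$d_\nu(x,x')=\int|\langle w,x-x'\rangle|\,d\nu(w).$$
Let $M_{\mathcal X}(t)$ be the supremum, over $\nu$, of the sizes of finite subsets of $\mathcal X$ whose pairwise $d_\nu$-distances are at least $t$.

We use one result on function classes. A class $F$ *$t$-shatters* a finite set $A$ if there are levels $(h_a)_{a\in A}$ such that, for each $\sigma\in\{\pm1\}^A$, some $f_\sigma\in F$ satisfies $\sigma_a(f_\sigma(a)-h_a)\ge t$ for all $a\in A$. Let $v_F(t)$ be the largest size of such a set. Mendelson and Vershynin (2003, Theorem 1) prove the following, with a universal $C_0\ge1$. If $F$ is bounded by $T$ on a finite probability space and $0<s<T$, then $F$ contains an $s$-net $F_0$ in $L_2$ with

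$$\log|F_0|\le C_0\,v_F(s/C_0)\log(2T/s).\tag{5}$$

**Theorem 4.** *Let $0<\varepsilon\le1/2$.*

1. *If $16m\le M_{\mathcal X}(8\varepsilon)$, there is a finitely supported $\mathbb P$ under which $S'$ is an $(\varepsilon,1/2)$-copy of $S$ with probability at most $1/4$.*
2. *If $m\ge C\varepsilon^{-5}M_{\mathcal X}(\varepsilon/C)^2$, then under every $\mathbb P$ it is an $(\varepsilon,\varepsilon)$-copy with probability at least $1-e^{-\varepsilon^2m/4}$. In a Hilbert space, $m\ge C\varepsilon^{-7}M_{\mathcal X}(\varepsilon/C)$ suffices.*

**Proof.** Write $M=M_{\mathcal X}$. For part 1, let the input be uniform on $16m$ points that are $8\varepsilon$-separated in some $d_\nu$, with arbitrary labels. The expected number of test inputs that also occur in $S$ is at most $m/16$. With probability at least $3/4$, this number is less than $m/4$. Any pairing of at least $m/2$ points then has more than $m/4$ pairs of distinct inputs, so
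$$\|\vec\delta\|_{\rm w}\ge\sum_{i\in I}d_\nu(x_i,x'_{\pi(i)})>2\varepsilon m.$$
By (3), $\vec\delta\notin\mathcal N_{\varepsilon m}^{\max}$.

For part 2 we pair points within the cells of a partition. The cells may have large diameter. We only need each functional to vary little within cells on average, and the next lemma provides this.

**Lemma 5.** *Let $z_1,\dots,z_N\in\mathcal X$ and $0<\eta<1$. There is a partition of $[N]$ into at most $C\eta^{-3}M(\eta/C_0)^2$ cells such that*
$$\sum_{i=1}^N|\langle w,z_i-\bar z_i\rangle|\le8\eta N\qquad\text{for all }w\in B^*,$$
*where $\bar z_i$ is the mean of the cell containing $i$. In a Hilbert space, $C\eta^{-5}M(\eta)$ cells suffice.*

**Proof.** Step 1: We reduce to finitely many functionals. Regard $B^*$ as a class of functions on $[N]$, and suppose it $t$-shatters $k$ indices, with witnesses $w_\sigma$. Let $\nu$ be the law of $w_\sigma$ for uniform $\sigma$. For distinct shattered indices $i,j$, each of the events
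$$\langle w,z_i-z_j\rangle\ge h_i-h_j+2t,\qquad\langle w,z_j-z_i\rangle\ge h_j-h_i+2t$$
is forced by a quarter of the sign vectors, and these two quarters are disjoint. Hence $d_\nu(z_i,z_j)\ge t$, and $k\le M(t)$.

In a Hilbert space we also have $k\le t^{-2}$. Indeed, testing against $(w_\sigma-w_{-\sigma})/2$ gives $\|\sum_i\sigma_iz_i\|\ge kt$ for every $\sigma$, while the mean square of this norm is at most $k$.

By (5), there is a finite $F\subseteq B^*$ that is an $\eta$-net for the distance $\frac1N\sum_i|\langle w-w',z_i\rangle|$, with
$$\log|F|\le C_0M(\eta/C_0)\log(2/\eta).$$
In a Hilbert space, $(C_0/\eta)^2$ may replace $M(\eta/C_0)$.

Step 2: Consider the maps $q:[N]\to\{z_1,\dots,z_N\}$ that take at most $M(\eta)$ values, and put
$$g(q,w)=\frac1N\sum_i|\langle w,z_i-q(i)\rangle|\in[0,2].$$
Given a probability measure $\nu$ on $F$, send each $z_i$ to a nearest point of a maximal $\eta$-separated subset for $d_\nu$. This map has $\int g(q,w)\,d\nu\le\eta$. By the minimax theorem for finite games, there is a random map $q$ with $\mathbb E\,g(q,w)\le\eta$ for every $w\in F$.

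Step 3: We turn the random map into one partition. Let $T=\lceil2\eta^{-2}\log(2|F|)\rceil$. If $N\le T$, singletons prove the lemma, so assume $N>T$. Draw $T$ independent copies of $q$. Since $|F|e^{-T\eta^2/2}\le1/2$, Hoeffding's inequality gives a realization with
$$\frac1T\sum_{s=1}^Tg(q_s,w)\le2\eta\qquad(w\in F).$$
Fix it. For each $i$, draw $\tau_i$ independently and uniformly from $[T]$, and put $u_i=q_{\tau_i}(i)$. As $N>T$, the same inequality gives a realization with
$$\sum_i|\langle w,z_i-u_i\rangle|\le3\eta N\qquad(w\in F).$$
The cells are the level sets of $i\mapsto u_i$. There are at most $TM(\eta)$ of them, which is within the stated bounds.

Step 4: Convexity in each cell gives $\sum_i|\langle w,\bar z_i-u_i\rangle|\le\sum_i|\langle w,z_i-u_i\rangle|$. Thus the sum in the lemma is at most $6\eta N$ for $w\in F$. For any $w\in B^*$ and a nearest $w'\in F$, convexity also gives
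$$\sum_i|\langle w-w',z_i-\bar z_i\rangle|\le2\sum_i|\langle w-w',z_i\rangle|\le2\eta N.\qquad∎$$

We return to the theorem. Generate the samples by drawing $2m$ i.i.d. labeled points, with inputs $z_1,\dots,z_{2m}$, and independent uniform signs $\sigma_1,\dots,\sigma_m$. If $\sigma_i=1$, point $i$ goes to $S$ and point $m+i$ to $S'$. Otherwise they are swapped.

Condition on the $2m$ labeled points. Apply Lemma 5 with $\eta=\varepsilon/16$, obtaining $K$ cells, and split each cell by label. Within each resulting cell, pair as many training points with test points as possible. Set $\delta_i=x_i-x'_{\pi(i)}$ for paired points and $\delta_i=0$ otherwise. Paired points share the same $\bar z$, and no point is used twice. Therefore
$$\|\vec\delta\|_{\rm w}\le8\eta\cdot2m=\varepsilon m,$$
and $\vec\delta\in\mathcal N_{\varepsilon m}^{\max}$ by (3).

Let $N^{\rm tr}$ and $N^{\rm te}$ count the training and test points in a cell. The number of unpaired training points is
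$$U=\frac12\sum_{\text{cells}}|N^{\rm tr}-N^{\rm te}|=\max_s\sum_{i=1}^m\sigma_i\,\frac{s(i)-s(m+i)}2,$$
where $s$ ranges over the at most $4^K$ sign functions that are constant on the split cells. By Hoeffding's inequality,
$$\Pr(U>\varepsilon m)\le4^Ke^{-\varepsilon^2m/2}\le e^{-\varepsilon^2m/4}$$
once $m\ge6K/\varepsilon^2$. Our hypothesis on $m$ ensures this for every realization of the $2m$ points. ∎

**Remark 6.** Part 2 also controls the true error. By Markov's inequality, with probability at least $1-\varepsilon^{-1}e^{-\varepsilon^2m/4}$ over $S$, the conditional probability that $S'$ is not a copy is at most $\varepsilon$. Averaging (4) over $S'$ then bounds the true error of every classifier by $2\varepsilon+\varepsilon\|w\|_*+\frac1mL(w,b;\vec x)$.

## 4. Sample Size for Every Norm

We now take $\mathcal X=B$. With the original set $\mathcal N^+_{\varepsilon m}$, the shape of the norm offers no escape from the dimension. An $n$-dimensional ball contains $(4\varepsilon)^{-n}$ points that are $4\varepsilon$-separated in norm, so the argument of Theorem 4(1) requires at least $(4\varepsilon)^{-n}/16$ samples.

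The largest set behaves differently. Define

$$\alpha_k=\sup_{w_1,\dots,w_k\in B^*}\ \min_{\|a\|_1=1}\Big\|\sum_{i=1}^ka_iw_i\Big\|_*,\qquad\Lambda(t)=\sum_{k\ge1}\log_+\frac{\alpha_k}t.$$

The sequence $\alpha_k$ is nonincreasing, starts at $\alpha_1=1$, and vanishes for $k>\dim X$.

**Theorem 7.** *For every $X$ and every $0<\varepsilon\le1/2$,*
$$\frac1C\,\Lambda(C\varepsilon)\ \le\ \log m_B(\varepsilon)\ \le\ C\,\Lambda(\varepsilon/C).$$

**Proof.** Lemma 12 in Appendix A provides a universal $C_1$ such that

$$\log M_B(t)\le C_1\Lambda(t/C_1)\quad(t>0),\qquad M_B(t/C_1)\ge16\,e^{\Lambda(t)/C_1}\quad(0<t<1).\tag{6}$$

The first estimate and Theorem 4(2) give the upper bound. The factor $C\varepsilon^{-5}$ is absorbed because $\Lambda(\varepsilon)\ge\log(1/\varepsilon)\ge\log2$.

For the lower bound, put $t=8C_1\varepsilon$. If $t\ge1$, then $\Lambda(t)=0$ and there is nothing to prove. Otherwise Theorem 4(1) gives $m_B(\varepsilon)\ge M_B(8\varepsilon)/16\ge e^{\Lambda(t)/C_1}$. ∎

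Recall that a space has *type* $p$ if $\mathbb E\|\sum_i\sigma_ix_i\|\le A(\sum_i\|x_i\|^p)^{1/p}$ for some constant $A$ and all finite sequences, where the $\sigma_i$ are independent uniform signs. It has *cotype* $q$ if $(\sum_i\|x_i\|^q)^{1/q}\le A\,\mathbb E\|\sum_i\sigma_ix_i\|$. Taking $a_i=\sigma_i/k$ in the definition of $\alpha_k$ shows that

$$\alpha_k\le Ak^{1/p-1}\qquad\text{if $X^*$ has type $p$ with constant $A$}.\tag{7}$$

**Corollary 8.** *Let $X=\ell_p^n$ with $1<p<\infty$, and let $q=\max(p,2)$. For all $n$ and all sufficiently small $\varepsilon$,*
$$\log m_B(\varepsilon)\asymp n\log\Big(1+\frac1{n\varepsilon^q}\Big).$$
*For $X=\ell_\infty^n$, which corresponds to the $\ell_1$-regularized SVM, $\log m_B(\varepsilon)\asymp n\log(1/\varepsilon)$. The constants and the threshold on $\varepsilon$ depend only on $p$.*

**Proof.** For $p=\infty$, the coordinate vectors give $\alpha_k=1$ for $k\le n$.

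Let $p<\infty$, with conjugate exponent $p'$. We claim that $\alpha_k\asymp k^{-1/q}$ for $k\le n$. The upper bound is (7), since $\ell_{p'}$ has type $\min(p',2)$. For $p\ge2$, the coordinate vectors give the lower bound. For $p<2$, take the orthonormal discrete cosine basis $(\phi_i)$, whose entries are bounded by $\sqrt{2/n}$. The vectors $w_i=2^{-1/2}n^{1/2-1/p'}\phi_i$ lie in $B^*$ and satisfy
$$\Big\|\sum_{i\le k}a_iw_i\Big\|_{p'}\ge\frac{\|a\|_2}{\sqrt2}\ge\frac{\|a\|_1}{\sqrt{2k}}.$$

It remains to note that, for $u\ge4$,

$$\sum_{k\le n}\log_+(u/k)\asymp n\log(1+u/n).\tag{8}$$

For the upper bound, compare with $\int_0^n\log_+(u/x)\,dx$. For the lower bound, keep the terms $k\le u/4$ if $u\le4n$, and otherwise bound every term below by $\log(u/n)$. Multiplying $u$ by a constant changes the right side of (8) by at most a constant factor, so Theorem 7 gives the result. ∎

Let $p(X)$ be the supremum of the types of $X$, and $q(X)$ the infimum of its cotypes.

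**Corollary 9.**

1. *If $p(X)=1$, then $m_B(\varepsilon)=\infty$ for all $\varepsilon\le1/C$.*
2. *If $X$ is infinite-dimensional and $p(X)>1$, then $m_B(\varepsilon)$ is always finite, and*
$$\log m_B(\varepsilon)=\varepsilon^{-q(X)+o(1)}\qquad(\varepsilon\to0).$$
3. *If $\varepsilon\le1/C$ and $\dim X\ge\varepsilon^{-2}$, then $\log m_B(\varepsilon)\ge\varepsilon^{-2}/C$.*

**Proof.** We use three classical theorems.

- An infinite-dimensional space $Z$ contains every $\ell_{p(Z)}^k$ with distortion at most $2$ (Maurey and Pisier, 1976).
- One has $p(X)>1$ if and only if $p(X^*)>1$, and in that case $1/p(X^*)+1/q(X)=1$ (Pisier, 1982).
- Every $n$-dimensional normed space has at least $n/2$ vectors $w_i$ in its unit ball with $\|\sum_ia_iw_i\|\ge\|a\|_2/C$ for all $a$ (Bourgain and Szarek, 1988).

In infinite dimensions, the first gives $\alpha_k\ge\frac12k^{1/p(X^*)-1}$. If $p(X)=1$, it follows that $\Lambda(t)=\infty$ for $t<1/2$. If $p(X)>1$, we combine it with (7) for all $p<p(X^*)$ and obtain $\alpha_k=k^{-1/q(X)+o(1)}$. Hence $\Lambda(t)$ is finite and equals $t^{-q(X)+o(1)}$.

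For part 3, apply the third theorem to a subspace of $X^*$ of dimension $\lceil\varepsilon^{-2}\rceil$. It gives $\alpha_k\ge1/(C\sqrt k)$ for $k\le\varepsilon^{-2}/2$. So the sum in the lower bound of Theorem 7 has a constant multiple of $\varepsilon^{-2}$ terms that are at least $1$. ∎

Type $p>1$ bounds the Rademacher complexity of the linear classifiers by a multiple of $m^{1/p-1}$, so (4) holds with polynomially many samples. The robustness argument succeeds in the same spaces, but its sample size is exponential and is governed by cotype.

#### Protecting Fewer Classifiers

One might hope to do better by giving up on a few unfavorable classifiers. In Euclidean space this does not help. Say that $\mathcal N$ *protects* a unit vector $w$ if the inequality in (1) holds, with $c=\varepsilon m$, for all $\vec x$, all $b$, and all positive multiples of $w$.

**Theorem 10.** *Let the input be uniform on $\{\pm n^{-1/2}\}^n\subset\ell_2^n$, with arbitrary labels. Suppose $n\le m\le e^{n/32}$ and $\varepsilon\le1/(12\sqrt n)$. With probability at least $1-Ce^{-n/C}$, the following holds. Every set containing a disturbance that moves at least $m/2$ training points onto distinct test points protects at most a fraction $Ce^{-n/C}$ of the unit sphere.*

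**Proof.** Hoeffding's inequality gives $\Pr(\langle x_i,x'_j\rangle>1/2)\le e^{-n/8}$. So, except with probability $e^{-n/16}$, all distances $\|x_i-x'_j\|_2$ are at least $1$. An $m\times n$ random sign matrix with $m\ge n$ has operator norm at most $C_2\sqrt m$, except with probability $2e^{-m}$ (Vershynin, 2018, Theorem 4.4.5). Assume the distance bound, and this norm bound for both samples.

For a disturbance as in the statement, with paired set $I$, let
$$g(w)=\frac1m\sum_{i\in I}\big[y_i\langle w,x_i-x'_{\pi(i)}\rangle\big]_+.$$
By the norm bound and Cauchy–Schwarz, $g$ is $2C_2/\sqrt n$-Lipschitz. A uniform unit vector has $\mathbb E[w_1]_+\ge(2\pi n)^{-1/2}$, so $\mathbb Eg\ge1/(6\sqrt n)$. Step 2 of Theorem 2 shows that $g(w)\le\varepsilon\le1/(12\sqrt n)$ for every protected $w$.

Lévy's inequality says that a $\lambda$-Lipschitz function on the sphere deviates from its mean by at least $s$ with probability at most $2\exp(-ns^2/(C\lambda^2))$. Taking $s=1/(12\sqrt n)$ finishes the proof. ∎

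## 5. Kernelization

Let $\kappa$ be a jointly measurable kernel on a measurable space $\Omega$, with $\kappa(x,x)\le1$ and feature map $\Phi:\Omega\to\mathcal H$. We draw labeled samples in $\Omega$ and disturb them in $\mathcal H$. Being a copy depends only on the labels and the Gram matrix, so it is a measurable event even when $\mathcal H$ is not separable. The proof of Theorem 4 therefore applies with $\mathcal X=\Phi(\Omega)$. Write $m_\kappa(\varepsilon)$ for the resulting sample size.

**Theorem 11.** *For every such kernel and $0<\varepsilon\le1/2$,*
$$m_\kappa(\varepsilon)\le\exp(C/\varepsilon^2).$$
*For $\kappa(x,x')=e^{-\|x-x'\|_2^2/2}$ on the unit ball of $\mathbb R^n$ and $\varepsilon\le1/C$,*
$$\log m_\kappa(\varepsilon)\asymp n\log\Big(1+\frac1{n\varepsilon^2}\Big).$$

**Proof.** In a Hilbert space, (7) gives $\alpha_k\le k^{-1/2}$, and hence $\Lambda(t)\le1/(2t^2)$. The distances $d_\nu$ are translation invariant and homogeneous. By (6), any set $\mathcal X$ contained in a ball of radius $\theta$ thus satisfies

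$$\log M_{\mathcal X}(t)\le C\theta^2/t^2.\tag{9}$$

With $\theta=1$, Theorem 4(2) gives the first claim.

The Gaussian feature map is $1$-Lipschitz, because $2-2e^{-s^2/2}\le s^2$. For $\theta\le1$, its image is therefore covered by $(3/\theta)^n$ balls of radius $\theta$, and
$$\log M_{\Phi(\Omega)}(t)\le n\log(3/\theta)+C\theta^2/t^2.$$
Take $\theta=t\sqrt n$ if this is at most $1$, and otherwise use (9) with $\theta=1$. In both cases $\log M_{\Phi(\Omega)}(t)\le Cn\log(1+1/(nt^2))$. Theorem 4(2) gives the upper bound, since $\log(1/\varepsilon)\le n\log(1+1/(n\varepsilon^2))$.

For the lower bound, use the feature map $\Phi(x)=e^{-\|x\|_2^2/2}(x^{\otimes j}/\sqrt{j!})_{j\ge0}$. Projection onto the component $j=1$ maps $\Phi(\Omega)$ onto the ball of radius $e^{-1/2}$ in $\mathbb R^n$. Hence $M_{\Phi(\Omega)}(t)\ge M_{B_2^n}(\sqrt e\,t)$, where $B_2^n$ is the Euclidean unit ball. Now apply Theorem 4(1), (6) and (8). ∎

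In particular, the bound of Remark 6 follows from robustness with no continuity assumption on the kernel. Xu et al. illustrate their smoothness condition with $\kappa(x,x')=\mathbf 1\{x=x'\}$. For atomless inputs in $\mathbb R^n$, the $2m$ feature vectors of this kernel are almost surely orthonormal. Every label-preserving pairing then has weak norm at most $\sqrt{2m}$, so $O(\varepsilon^{-2})$ samples already make $S'$ a copy of $S$. This kernel fails to learn because all its classifiers are constant almost everywhere. The passage from training sample to test sample works for it.

## 6. Concluding Remarks

We have determined how far the perturbed-copy explanation of SVM generalization can be taken. With the largest uncertainty set, it needs neither finite dimension nor smoothness, and it works uniformly on the unit ball exactly in spaces of nontrivial type. Its sample size is $\prod_k\max(1,\alpha_k/\varepsilon)$, up to a constant power and a constant change of scale. We have not optimized these constants.

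In high dimension this number is exponential for every norm. Any argument that recovers the polynomial sample complexity of SVMs must therefore use more than membership of the test sample in an admissible set of disturbances.

## Appendix A.

Here we prove (6). The upper estimate iterates (5) over scales, following the strategy of Rudelson and Vershynin (2006). The lower estimate uses the Sauer–Shelah lemma in the manner of Elton (1983). Separability of $X$ is not needed.

**Lemma 12.** *For $t>0$,*
$$\log M_B(19t)\le12C_0\Lambda(t/C_0).$$
*For $0<t<1$,*
$$M_B\big(t/(2^{14}e)\big)\ge16\,e^{\Lambda(t)/72}.$$

**Proof.** Step 1: We prove the upper estimate. Fix $\nu$, and regard $B$ as a class $F$ of functions on the support of $\nu$. If $w_1,\dots,w_k$ are $s$-shattered, testing against $(x_\sigma-x_{-\sigma})/2$ gives $\|\sum_ia_iw_i\|_*\ge s\|a\|_1$. Hence
$$v_F(s)\le d(s):=\#\{k:\alpha_k\ge s\},\qquad\text{and}\qquad\Lambda(t)=\int_t^\infty d(s)\,\frac{ds}s.$$

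For a function $g$, let $F_{g,T}$ consist of the functions $f-g$, $f\in F$, clipped to $[-T,T]$. A clipped value can be at least $h+s>-T$ only if the original value is, and likewise for values at most $h-s<T$. So every set $s$-shattered by $F_{g,T}$ is $s$-shattered by $F$.

Put $A_j=2^{2^j}$, $s_j=tA_j$ and $T_j=tA_j^3$, and choose $J\ge0$ with $T_J\ge1$. We construct finite sets $G_J,\dots,G_0$ such that each $f\in F$ has some $g\in G_j$ with

$$\int\big[|f-g|-T_j\big]_+\,d\nu\le t\sum_{i=j}^{J-1}A_i^{-1}.\tag{10}$$

Start with $G_J=\{0\}$. Given $G_{j+1}$, let $G_j$ consist of the sums $g+u$, where $g\in G_{j+1}$ and $u$ ranges over the $s_j$-net of $F_{g,T_{j+1}}$ supplied by (5). If $\varphi$ is the clipped version of $f-g$, then
$$\big[|f-g-u|-T_j\big]_+\le\big[|f-g|-T_{j+1}\big]_++\frac{(\varphi-u)^2}{T_j}.$$
For the nearest $u$, the last term has integral at most $s_j^2/T_j=t/A_j$. This proves (10).

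Since $T_0=8t$ and $\sum_iA_i^{-1}\le1$, the set $G_0$ is a $9t$-net in $L_1(\nu)$. A $19t$-separated set therefore has at most $|G_0|$ points. Also $2T_{j+1}/s_j=2A_j^5\le A_j^6$, so
$$\log|G_0|\le6C_0\sum_{j<J}d(s_j/C_0)\log A_j\le12C_0\Lambda(t/C_0).$$
For the last inequality, integrate $d(s)/s$ over the intervals $[t\sqrt{A_j}/C_0,\ tA_j/C_0]$, which have disjoint interiors.

Step 2: We turn to the lower estimate, beginning with a claim.

*Suppose $\alpha_r>0$, and let $Y$ be the kernel of a bounded linear map $V:X\to\mathbb R^\ell$ with $\ell\le r/18$. Then there are $n'\in[r/4,r]$ functionals in $B^*$ that map $B\cap Y$ onto a set containing $[-\alpha_r/4,\alpha_r/4]^{n'}$.*

Let $s=\alpha_r/2$. Choose $u_1,\dots,u_r\in B^*$ and $s'>s$ with $\|\sum_ia_iu_i\|_*\ge s'\|a\|_1$ for all $a$. The image of $B$ under $(u_1,\dots,u_r)$ is convex, with support function at least $s'\|\cdot\|_1$, so it contains $[-s,s]^r$. For each $\sigma\in\{\pm1\}^r$, choose $x_\sigma\in B$ with $\langle u_i,x_\sigma\rangle=s\sigma_i$ for all $i$.

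Let $D$ be the convex hull of the points $\pm x_\sigma$, and let $Q=V(D)$. By the volume bound in the span of $Q$, at most $9^\ell$ translates of $Q/4$ cover $Q$. Hence there is a set $\mathcal A$ of sign vectors such that $V(x_\sigma-x_\tau)\in Q/2$ for all $\sigma,\tau\in\mathcal A$, and
$$|\mathcal A|\ge2^r9^{-\ell}>2^re^{-r/8}\ge\sum_{i\le r/4}\binom ri.$$
By the Sauer–Shelah lemma, $\mathcal A$ realizes every sign pattern on some $R\subseteq[r]$ with $|R|>r/4$.

Given $\rho\in\{\pm1\}^R$, take $\sigma,\tau\in\mathcal A$ restricting to $\rho$ and $-\rho$. Choose $z\in D/2$ with $Vz=V(x_\sigma-x_\tau)$. Then $x=(x_\sigma-x_\tau-z)/3$ lies in $B\cap Y$, and
$$\rho_i\langle u_i,x\rangle\ge(2s-s/2)/3=\alpha_r/4\qquad(i\in R).$$
The convex hull of the images of these points in $\mathbb R^R$ has support function at least $(\alpha_r/4)\|\cdot\|_1$. It therefore contains the required cube, which proves the claim.

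Step 3: Let $r_j=19^j$, and take any $J\ge0$ with $\alpha_{r_J}>t$. For $j=0,\dots,J$, apply the claim with $r=r_j$ and with $Y_j$ the common kernel of all previously chosen functionals. This is allowed because $\sum_{i<j}r_i\le r_j/18$. We obtain blocks of $n_j\in[r_j/4,r_j]$ functionals. Together they define a map $W:X\to\mathbb R^n$, where $n=\sum_jn_j$.

With $\theta_j=2^{j-J-1}$, the set $W(B)$ contains $\sum_j\theta_jW(B\cap Y_j)$. The $j$th summand vanishes on all earlier blocks, and its projection onto block $j$ contains a cube of side $\theta_j\alpha_{r_j}/2$. Over each point of that cube, the sum of summands $j,\dots,J$ contains a translate of the sum of summands $j+1,\dots,J$. Fubini's theorem gives
$$\operatorname{vol}W(B)\ge\prod_j(\theta_j\alpha_{r_j}/2)^{n_j}\ge(t/2^9)^ne^E,\qquad E=\sum_jn_j\log(\alpha_{r_j}/t).$$
Here we used $\sum_jn_j(J-j+2)\le r_J\sum_{l\ge0}(l+2)19^{-l}\le9r_J/4\le9n$.

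The interval $[r_j,r_{j+1})$ contains $18r_j\le72n_j$ integers, and $\alpha_k$ is nonincreasing. Thus
$$E\ge\frac1{72}\sum_{k<r_{J+1}}\log_+(\alpha_k/t).$$

Let $\nu$ be uniform on the $n$ chosen functionals, so that $d_\nu(x,x')=\|W(x-x')\|_1/n$. A maximal $\beta$-separated subset of $B$ yields a cover of $W(B)$ by $\ell_1$-balls of volume $(2\beta n)^n/n!\le(2e\beta)^n$. With $\beta=t/(2^{14}e)$, comparing volumes gives $M_B(\beta)\ge16^ne^E$. Finally, take the largest permitted $J$, or let $J\to\infty$ if there is no largest one. ∎

## References

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3, 2002.

D. Bertsimas and M. Copenhaver. Characterization of the equivalence of robustification and regularization in linear and matrix regression. *European Journal of Operational Research*, 270, 2018.

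M. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.

M. Boedihardjo, T. Strohmer, and R. Vershynin. Covariance's loss is privacy's gain: Computationally efficient, private and accurate synthetic data. *Foundations of Computational Mathematics*, 24, 2024.

J. Bourgain and S. Szarek. The Banach–Mazur distance to the cube and the Dvoretzky–Rogers factorization. *Israel Journal of Mathematics*, 62, 1988.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.

C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20, 1995.

J. Elton. Sign-embeddings of $\ell_1^n$. *Transactions of the American Mathematical Society*, 279, 1983.

R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research*, 71, 2023.

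V. Jain, A. Sah, and M. Sawhney. Optimal minimization of the covariance loss. *IEEE Transactions on Information Theory*, 69, 2023.

K. Kawaguchi, Z. Deng, K. Luh, and J. Huang. Robustness implies generalization via data-dependent generalization bounds. In *ICML*, 2022.

V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30, 2002.

B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, 58, 1976.

S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. *Annals of Probability*, 32, 2004.

S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152, 2003.

J. L. Montiel Olea, C. Rush, A. Velez, and J. Wiesel. The out-of-sample prediction error of the square-root-LASSO and related estimators. arXiv:2211.07608, 2022.

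F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. In *ICML*, 2019.

G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. *Annals of Mathematics*, 115, 1982.

M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164, 2006.

S. Shafieezadeh-Abadeh, D. Kuhn, and P. Mohajerin Esfahani. Regularization via mass transportation. *Journal of Machine Learning Research*, 20, 2019.

D. Vasan. Convergence rate of empirical measures in the subspace robust Wasserstein distance. arXiv:2512.04462, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Xu, C. Caramanis, and S. Mannor. Robustness and regularization of support vector machines. *Journal of Machine Learning Research*, 10, 2009. arXiv:0803.3490.

H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 86, 2012.
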